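\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Faster rates for graphon estimation with node features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Wong and Lee estimated the edge probabilities of a piecewise Lipschitz graphon from a network with noisy node features. Their error bound is at best $\sqrt{\log n/n}$ and does not improve when the features are used. Without features, the best known polynomial-time rate for Lipschitz graphons is $n^{-2/3}$. We give an adaptive polynomial-time estimator that always attains this rate and beats it by a power of $n$ when the features are accurate enough. For $p$ features with noise level $\sigma$ and an unknown bi-Lipschitz mean, its mean squared error is, up to a logarithm,
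\[
n^{-1}+\min\{\tau^2,\ \tau^{1/3}n^{-2/3},\ n^{-2/3}\},\qquad
\tau=\max\{\sigma p^{-1/2},\ \sigma^{4/5}(np)^{-1/5}\}.
\]
For every $p$ and $\sigma$ we prove a lower bound for low-degree polynomial estimators that matches this rate up to logarithms. When $\tau\le(n\log n)^{-1/2}$ the error is $O(1/n)$, which no estimator can improve even if the latent labels are revealed.
\end{abstract}

\section{Introduction}

In the graphon model, node $i$ of a network carries a hidden label $u_i\in[0,1]$, and nodes $i$ and $j$ are linked with probability $P_{ij}=w(u_i,u_j)$. If the labels were observed and $w$ were Lipschitz, local averaging would estimate $P$ with mean squared error of order $1/n$. With hidden labels, an exhaustive search over partitions of the nodes attains $\log n/n$ \citep{glz}. The best known polynomial-time guarantee is only $n^{-2/3}$ \citep{xu}.

Many networks come with measurements on their nodes. \citet{swl} modeled these features as noisy functions of the labels and proposed Feature Assisted Neighborhood Smoothing (FANS). Their main theorem bounds its mean squared error by
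\begin{equation}\label{eq:fans}
O_P\big(\sqrt{\log n/n}\big)+\lambda\,O_P\big(\mathcal M(\sigma,p,n)\big),
\end{equation}
where $\lambda\ge0$ is the weight of the features and $\mathcal M\ge\sqrt{\log n/n}$. This bound is smallest when the features are ignored. It leaves open whether features can improve the rate of convergence, and by how much.

We answer both questions in the same model. We use the features to divide the nodes into cells. Inside a small cell, a spectral method can find structure in the network that is too faint to be found in the whole adjacency matrix. The resulting error can be far below that of either a spectral method or feature-based averaging alone.

Section~\ref{sec:background} describes the model, earlier work and our contribution. Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendix.

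\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. For $S\subset[n]$, $M_{S\cdot}$ consists of the rows of $M$ in $S$, $M_{SS}$ is the principal submatrix, and $H_S=I-\one\one^T/|S|$ is the centering matrix on $\mathbb R^S$.

\subsection{Graphon and node features}

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. We observe a symmetric adjacency matrix $A$ with zero diagonal and a feature matrix $X$ with rows $X_i\in\mathbb R^p$, where
\begin{equation}\label{eq:model}
u_i\overset{iid}{\sim}\mathrm{Uniform}(0,1),\qquad
A_{ij}\mid u\overset{ind}{\sim}\mathrm{Bernoulli}(w(u_i,u_j))\ \ (i<j),\qquad
X_i=f(u_i)+e_i .
\end{equation}
The noise entries $e_{il}$ are i.i.d.\ and independent of $(u,A)$. Both $w$ and $f:[0,1]\to\mathbb R^p$ are unknown. Since $w$ is not identifiable, the target is $P=(w(u_i,u_j))_{i,j}$, with loss $\MSE(\hat P)=n^{-2}\|\hat P-P\|_F^2$.

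\subsection{Related work}

FANS extends the neighborhood smoothing method of \citet{zlz}, whose rate is $\sqrt{\log n/n}$. Singular value thresholding \citep{chatterjee} attains $n^{-2/3}$ for Lipschitz graphons; see \citet{xu} and a remark in \citet{zlz}. The minimax rate over Lipschitz graphons and label distributions is $\log n/n$ \citep{glz}. Efficient methods approach it under further conditions on $w$, such as strictly monotone degrees \citep{chan}. \citet{luogao} used low-degree polynomials to give evidence that it cannot be attained efficiently in general.

Side information has been studied in several related models. \citet{cow} use covariates for local linear graphon estimation and derive the bias and variance of an oracle-based estimator. \citet{yu} obtains faster rates for smooth matrix estimation when the column labels are observed exactly. Noisy high-dimensional features have been analyzed in block models \citep{dsmm} and linear latent factor models \citep{ctd}. These results do not give the rate in model \eqref{eq:model}, where $w$ and $f$ are nonparametric and no label is observed.

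Several of our tools are borrowed. Spectral methods for wide matrices commonly use a Gram matrix with a modified diagonal \citep[e.g.,][]{cai}. We fill in the diagonal by the nearest neighbor device of \citet{zlz} and \citet{issartel}. One family of partitions uses the ball growing technique of \citet{ap} and \citet{ls}. The other uses local principal components at successive scales, in the spirit of \citet{acm}. The selection step is penalized least squares \citep{bm}. The lower bound starts from the cumulant method of \citet{sw} and conditions on the labels as in \citet{egv}.

\subsection{Our contribution}

First, under the assumptions of \citet{swl} we replace \eqref{eq:fans} by a bound of strictly smaller order. It recovers the spectral rate when the features are useless and decreases as they become informative. Second, for bi-Lipschitz feature maps we obtain an explicit rate in $(n,p,\sigma)$ that runs from $n^{-2/3}$ down to $n^{-1}$. To our knowledge, this is the first polynomial-time rate faster than $n^{-2/3}$ in model \eqref{eq:model} that holds for all Lipschitz graphons. Third, we show that polynomial estimators of polylogarithmic degree cannot improve this rate by more than logarithmic factors, for any $p$ and $\sigma$.

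\section{Methodology}\label{sec:method}

The estimator has three steps.
\begin{enumerate}
\item From $X$ alone, compute a list of candidate partitions of $[n]$ into cells.
\item For each candidate $\cC$, compute from $A$ a block diagonal projection $\Pi_\cC$.
\item Select a candidate $\hat\cC$. Return $\hat P$, the matrix $\Pi_{\hat\cC}A\Pi_{\hat\cC}$ with entries clipped to $[0,1]$.
\end{enumerate}
It runs in time polynomial in $n$ and $p$. It uses two sufficiently large universal constants $C_1,C_2$, and needs no knowledge of $\sigma$ or of the smoothness of $w$ and $f$.

\subsection{Projection within cells}

Define a symmetric matrix $G$ by $G_{ij}=(A^2)_{ij}$ for $i\ne j$ and
\[
G_{ii}=G_{ii^*},\qquad i^*\in\arg\min_{j\ne i}\max_{k\ne i,j}|G_{ik}-G_{jk}| .
\]
For a cell $S$, put
\[
t_S=C_1\sqrt{n(|S|+\sqrt n)} .
\]
Let $\Pi_S$ project $\mathbb R^S$ onto the span of $\one$ and the eigenvectors of $H_SG_{SS}H_S$ with eigenvalue above $2t_S$. Let $k_S$ be its rank, and let $\Pi_\cC$ have diagonal blocks $\Pi_S$, $S\in\cC$. For a cell of $nr\ge\sqrt n$ nodes, the threshold has order $n\sqrt r$ instead of $n$. This is the source of the gain.

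\subsection{Partitions from feature distances}\label{sec:ball}

For $x\ge0$, join $i$ and $j$ when $\|X_i-X_j\|\le x$. This gives at most $\binom n2+1$ distinct graphs. We partition each of them in phases, until every node is assigned to a cell.

At the start of a phase, let $U$ be the set of unassigned nodes. Take the first $i\in U$, and let $N_j$ be the set of nodes within $j$ steps of $i$ in the subgraph induced on $U$. For the smallest $j\ge0$ with $|N_{j+1}|\le2|N_j|$, make $N_j$ a cell and delete $N_{j+1}$ from $U$. Repeat until $U$ is empty, which ends the phase.

\subsection{Partitions from multiscale refinement}\label{sec:refine}

When $p$ is large, raw distances are needlessly noisy, so we also compare nodes along locally learned directions. For each integer $2\le B\le\log n$, put
\[
\epsilon=(200B^4)^{-2},\quad q=74/\epsilon,\quad T=\lfloor\tfrac12\log_2n\rfloor,\quad n_0=\lfloor n/(3T)\rfloor,\quad r_t=2^{-t}.
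\]
Split $[n]$ into two fixed halves. For each half $V$, fix disjoint batches $\cB_1,\dots,\cB_T$ of size $n_0$ in the other half. We define reflexive symmetric relations $\sim_t$ on $V\cup\cB_{t+1}\cup\dots\cup\cB_T$. The relation $\sim_0$ holds for all pairs.

Given $\sim_{t-1}$ and $a,b\in\cB_t$, let $S=\{c\in\cB_t:c\sim_{t-1}a\text{ or }c\sim_{t-1}b\}$. Let $R_{ab}$ project onto the $q$ leading eigenvectors of $H_SX_{S\cdot}X_{S\cdot}^TH_S$ within $\one^\perp$, with $R_{ab}=H_S$ if $|S|\le q+1$. Put $Y_{ab}=R_{ab}X_{S\cdot}$. Declare $i\sim_tj$ if $i\sim_{t-1}j$ and
\begin{equation}\label{eq:test}
\|Y_{ab}(X_i-X_j)\|\le7B^2\epsilon\,p\sqrt{n_0}\,r_{t-1}^{5/2}
\quad\text{for all $a,b\in\cB_t$ with $a\sim_{t-1}i$, $b\sim_{t-1}j$.}
\end{equation}

For each $t$, partition $V$ greedily: the first unassigned node becomes a center, and its cell consists of all unassigned nodes related to it by $\sim_t$. Combining the two halves gives one partition of $[n]$ for each $(B,t)$.

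\subsection{Selecting the partition}

The candidates are the trivial partition $\{[n]\}$ and those of Sections~\ref{sec:ball} and \ref{sec:refine}. There are at most $n^2$ of them for large $n$. We choose $\hat\cC$ to minimize
\[
\|A-\Pi_\cC A\Pi_\cC\|_F^2+C_2\,\df(\cC,k),\qquad
\df(\cC,k)=\Big(\sum_{S\in\cC}k_S\Big)^2+\sum_{S\in\cC}k_S|S| .
\]

\section{Theoretical Results}\label{sec:theory}

Write $d_f(u,v)=\|f(u)-f(v)\|/\sqrt p$.

\begin{definition}[Piecewise Lipschitz family]
We write $(w,f)\in\mathcal G(\delta,L)$ if $[0,1]$ can be divided into intervals of length at least $\delta$, called pieces, such that $\sup_v|w(u,v)-w(u',v)|\le L|u-u'|$ and $d_f(u,u')\le L|u-u'|$ whenever $u,u'$ lie in one piece.
\end{definition}

\begin{definition}[Feature geometry]
Let $\mu(u,r)$ be the Lebesgue measure of $\{v:d_f(u,v)\le r\}$, and put
\[
\chi_f(r)=\int_0^1\sqrt{\mu(u,r)}\,du\le1 .
\]
The map $f$ is $B$-bi-Lipschitz if $B^{-1}|u-v|\le d_f(u,v)\le B|u-v|$ for all $u,v$.
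\end{definition}

\begin{definition}[Sub-Gaussian noise]
A variable $Z$ is sub-Gaussian$(\sigma^2)$ if $\E e^{sZ}\le e^{\sigma^2s^2/2}$ for all real $s$.
\end{definition}

The bounds involve two resolutions and a rate function:
\begin{gather*}
\rho=\sigma\Big(\frac{\log n}p\Big)^{1/4}+\sigma\Big(\frac{\log n}p\Big)^{1/2},\qquad
\tau=\max\Big\{\frac\sigma{\sqrt p},\Big(\frac{\sigma^4}{np}\Big)^{1/5}\Big\},\\
\Psi_n(x)=n^{-1}+\min\{x^2,\ x^{1/3}n^{-2/3},\ n^{-2/3}\}.
\end{gather*}

\begin{theorem}[Rate of convergence]\label{thm:upper}
Let $(w,f)\in\mathcal G(\delta,L)$ with $\delta\ge n^{-1/2}$, and let the $e_{il}$ be sub-Gaussian$(\sigma^2)$. For $n\ge C$, the following hold with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(a)] With no further assumption,
\[
\MSE(\hat P)\le C\inf_{n^{-1/2}\le h\le\delta}
\left[h^2+\frac{\min\big\{1,\ \chi_f\big(C(\rho+h)\log n\big)\log n\big\}}{nh}\right].
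\]
\item[(b)] If $f$ is $B$-bi-Lipschitz, then with $\bar\tau=\min\{1,\ \tau\sqrt{\log n}+n^{-1/2}\}$,
\[
\MSE(\hat P)\le C\left[\Psi_n(\bar\tau)+\frac{\sqrt{\bar\tau}}{n\delta}\right].
\]
\end{itemize}
The constant $C$ depends only on $L$ in (a), and only on $L$ and $B$ in (b).
\end{theorem}

Since $\MSE(\hat P)\le1$, the bounds also hold in expectation. The hypotheses of (a) are weaker than those of \citet{swl}, who require $\delta\gg\sqrt{\log n/n}$, a Lipschitz bound on each coordinate of $f$, and a bound on $\|f\|^2/p$. Taking $h=\min(\delta,n^{-1/3})$ gives $O(n^{-2/3}+(n\delta)^{-1})$ for every $f$. Under their hypotheses this is $o((n\log n)^{-1/2})$.

The features need not determine the labels in order to help. If every coordinate of $f$ is $\cos4\pi u$, then $\mu(u,r)\le Cr/|\sin4\pi u|$ and so $\chi_f(r)\le C\sqrt r$. For fixed $\delta$ and $n^{-2/5}\le\rho\le1$, the choice $h=\rho^{1/6}n^{-1/3}$ gives the error $O(\rho^{1/3}n^{-2/3}\log^{3/2}n)$.

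For fixed $\delta$, the bound in (b) is at most $C\Psi_n(\tau)\log n$, and it is $O(1/n)$ once $\tau\le(n\log n)^{-1/2}$. When $\sigma=1$ there are four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
\hline
 & $p\le n^{2/3}$ & $n^{2/3}\le p\le n$ & $n\le p\le n^{3/2}$ & $p\ge n^{3/2}$\\
\hline
order of $\Psi_n(\tau)$ & $p^{-1/6}n^{-2/3}$ & $p^{-1/15}n^{-11/15}$ & $(np)^{-2/5}$ & $n^{-1}$\\
\hline
\end{tabular}
\end{center}
Thus any polynomial growth of $p$ improves the exponent $2/3$. For $p=n^{1/2}$, averaging at the resolution of the features has worst-case squared bias $\tau^2=n^{-1/2}$, whereas our rate is $n^{-3/4}$.

For the lower bound, let $\mathcal G_0$ consist of the pairs $(w,f)$ in which $w$ is $1$-Lipschitz in each argument and $f$ is $6$-bi-Lipschitz with $2$-Lipschitz coordinates.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $e_{il}\sim N(0,\sigma^2)$. There are universal $c,C>0$ such that the following hold for all $n\ge C$, $p\ge1$ and $\sigma>0$.
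\begin{itemize}
\item[(a)] Every estimator $\tilde P$ based on $(A,X,u)$ has $\sup_{\mathcal G_0}\E\,\MSE(\tilde P)\ge c/n$.
\item[(b)] Let $D\ge1$. Suppose that each entry of $\tilde P$ is a polynomial of degree at most $D$ in $(A,X)$, whose coefficients may be arbitrary functions of the rounded labels $(\lceil J_0u_i\rceil)_{i\le n}$, where $J_0=\lceil1/\tau\rceil$. Then
\[
\sup_{\mathcal G_0}\E\,\MSE(\tilde P)\ge c\,(D+1)^{-128}\,\Psi_n(\tau).
\]
When $\tau=\sigma/\sqrt p$, this holds even for the single known map $f(u)=u\one$.
\end{itemize}
\end{theorem}

For polylogarithmic $D$, the two theorems match on $\mathcal G_0$ up to logarithmic factors. Their exponents agree for every $D=n^{o(1)}$. When $\tau\le(n\log n)^{-1/2}$, the estimator $\hat P$ is minimax on $\mathcal G_0$ up to a constant among all estimators.

\section{Discussion}\label{sec:discussion}

Without a limit on computation, the minimax risk over $\mathcal G_0$ lies between $c/n$ and $C\log n/n$, by Theorem~\ref{thm:lower}(a) and \citet{glz}. The polynomial gain from features is therefore a gain in what can be computed efficiently. In the worst case over $\mathcal G_0$ it requires $p$ to grow or $\sigma$ to shrink.

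Theorem~\ref{thm:lower}(b) is an unconditional statement about polynomials. For general polynomial-time algorithms it is evidence of the usual kind and not a proof, and $\hat P$ is not itself a low-degree polynomial. We do not claim that Theorem~\ref{thm:upper}(a) is sharp for each $f$. The constants and the running time were chosen to keep the proofs short, and we have not studied the estimator numerically.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Throughout, $n$ is large and ``w.h.p.'' means with probability $1-O(n^{-3})$. We use the Hoeffding, Chernoff and Bernstein inequalities and standard net arguments as in \citet{vershynin}. Put $\bar P=\E(A\mid u)$, $W=A-\bar P$ and $\Gamma=\bar P^2$. The matrices $P$ and $\bar P$ differ only on the diagonal, so $\|P-\bar P\|_F^2\le n$. Let $\gamma_{S,1}\ge\gamma_{S,2}\ge\cdots$ be the squared singular values of $H_S\bar P_{S\cdot}$, and define
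\[
\Phi_S=\sum_j\min(\gamma_{S,j},t_S),\qquad\Phi(\cC)=\sum_{S\in\cC}\Phi_S .
\]
We will show that, w.h.p.,
\begin{equation}\label{eq:oracle}
\|\hat P-P\|_F^2\le C\min_{\text{candidates }\cC}\{n+|\cC|^2+\Phi(\cC)\},
\end{equation}
and then exhibit good candidates.

To bound $\Phi$, suppose that the labels of each cell $S$ are covered by $\ell_S$ intervals, each inside one piece and of length at most $h$. Replace row $i$ of $\bar P_{S\cdot}$ by $(w(x,u_j))_j$, where $x$ is a fixed point of the interval containing $u_i$. This changes each row by at most $2nL^2h^2+2$ in squared norm, and the new matrix has rank at most $\ell_S-1$ after centering. The Eckart--Young theorem gives
\begin{equation}\label{eq:rank}
\Phi(\cC)\le\sum_{S\in\cC}(\ell_S-1)t_S+2L^2n^2h^2+2n .
\end{equation}
For $h\le\delta$, cut the pieces into a family $\mathcal I_h$ of at most $2/h$ intervals with lengths in $[h/2,h]$. For the trivial partition we obtain
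\begin{equation}\label{eq:trivial}
\Phi(\{[n]\})\le C(n^2h^2+n/h).
\end{equation}

The proof of \eqref{eq:oracle} needs three lemmas, whose constants are universal.

\begin{lemma}\label{lem:sandwich}
Let $F$ be a fixed $m\times N$ matrix and let $E$ have independent sub-Gaussian$(\sigma^2)$ entries. For $x\ge m$ and $t^*=C\sigma^2(\sqrt{Nx}+x)$, with probability at least $1-4e^{-x}$,
\[
\tfrac12FF^T-t^*I\preceq(F+E)(F+E)^T-\E EE^T\preceq\tfrac32FF^T+t^*I .
\]
\end{lemma}

\begin{proof}
For a unit vector $y$, the coordinates of $E^Ty$ are independent and sub-Gaussian$(\sigma^2)$. Bernstein's inequality on a $1/4$-net of size $9^m$ gives $\|EE^T-\E EE^T\|\le t^*/2$ with probability at least $1-2e^{-x}$. Let the columns of $V$ be an orthonormal basis of the row space of $F$. For unit $y,y'$, the variable $y^TEVy'$ is sub-Gaussian$(\sigma^2)$. Two nets in dimension at most $m$ give $\|EV\|^2\le t^*/4$ with the same probability. Finally, $2|y^TFE^Ty|\le\frac12\|F^Ty\|^2+2\|EV\|^2$.
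\end{proof}

\begin{lemma}\label{lem:gram}
If $C_1$ is large enough, then w.h.p.\ every cell $S$ of every candidate satisfies
\[
\tfrac12\Gamma_{SS}-t_SI\preceq G_{SS}\preceq\tfrac32\Gamma_{SS}+t_SI .
\]
\end{lemma}

\begin{proof}
Put $\omega=n^{3/4}$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_j\mathrm{Var}(A_{ij}\mid u)$. By Hoeffding's inequality, w.h.p.\ all entries of $A^2-\Gamma-\Lambda$ are at most $\omega$ in absolute value. Since $\delta\ge n^{-1/2}$, w.h.p.\ each $i$ also has two other nodes $j$ with labels in its piece and within $n^{-1/2}$ of $u_i$. For these nodes, $|\Gamma_{ik}-\Gamma_{jk}|\le L\sqrt n+2\le\omega$ for all $k$. Hence $\max_{k\ne i,i^*}|G_{ik}-G_{i^*k}|\le3\omega$. Choose such a $j$ different from $i^*$. Consecutive terms of
\[
\Gamma_{ii},\quad\Gamma_{ij},\quad G_{ij},\quad G_{i^*j},\quad\Gamma_{i^*j},\quad\Gamma_{i^*i},\quad G_{ii^*}
\]
differ by at most $\omega,\omega,3\omega,\omega,\omega,\omega$. So $G-(A^2-\Lambda)$ is diagonal with norm at most $9\omega$.

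Condition on $(u,X)$. This fixes the at most $n^3$ cells. Write $(A^2)_{SS}=A_{SS^c}A_{SS^c}^T+A_{SS}^2$, and apply Lemma~\ref{lem:sandwich} to $A_{SS^c}$ with $x=|S|+\sqrt n$. For the second term,
\[
\tfrac12\bar P_{SS}^2-\|W_{SS}\|^2I\preceq A_{SS}^2\preceq\tfrac32\bar P_{SS}^2+3\|W_{SS}\|^2I ,
\]
and a net argument gives $\|W_{SS}\|^2\le Cx$ with probability at least $1-2e^{-x}$. The columns in $S$ contribute at most $|S|$ to each $\Lambda_{ii}$. All these errors, and $9\omega$, are at most $C\sqrt{nx}$. A union bound over the cells completes the proof.
\end{proof}

For integers $1\le k_S\le|S|$, let $\mathcal K(\cC,k)$ be the set of matrices $UZU^T$, where $Z$ is arbitrary and $U$ is block diagonal with $|S|\times k_S$ blocks that have orthonormal columns.

\begin{lemma}\label{lem:noise}
If $C_2$ is large enough, then w.h.p., for all candidates $\cC$, all $k$ and all $M\in\mathcal K(\cC,k)$,
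\[
2|\langle W,M-\bar P\rangle|\le\tfrac12\|M-\bar P\|_F^2+C_2\,\df(\cC,k).
\]
\end{lemma}

\begin{proof}
Condition on $(u,X)$, fix $(\cC,k)$, and put $d=\df(\cC,k)\ge n$. Let $M_0$ be a nearest point to $\bar P$ in the closed cone $\mathcal K(\cC,k)$. Then $\|M-M_0\|_F\le2\|M-\bar P\|_F$, and $M-M_0\in\mathcal K(\cC,k')$ with $k'_S=\min(2k_S,|S|)$.

Let $\mathcal K_1$ be the unit Frobenius ball of $\mathcal K(\cC,k')$. Approximate each block of $U$ in operator norm, and $Z$ in Frobenius norm, to within $\varepsilon/3$. This shows that $\mathcal K_1$ has covering numbers $N(\varepsilon)\le(7/\varepsilon)^{4d}$ for $\varepsilon\le1$. The variable $\langle W,M'\rangle$ is sub-Gaussian$(\|M'\|_F^2)$. Dudley's inequality \citep[Theorem 8.1.6]{vershynin} therefore gives, with probability at least $1-2e^{-d}$,
\[
\sup_{M'\in\mathcal K_1}|\langle W,M'\rangle|\le C\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon+C\sqrt d\le C'\sqrt d .
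\]
With the same probability, $|\langle W,M_0-\bar P\rangle|\le C\sqrt d\,\|M_0-\bar P\|_F$. Thus $|\langle W,M-\bar P\rangle|\le C\sqrt d\,\|M-\bar P\|_F$, which implies the claim. There are at most $n^22^n$ pairs $(\cC,k)$, each failing with probability at most $4e^{-n}$.
\end{proof}

We now prove \eqref{eq:oracle}. By Lemma~\ref{lem:gram} and the min-max principle, $\gamma_{S,j}>2t_S/3$ for $j\le k_S-1$. Hence $(k_S-1)t_S\le\frac32\Phi_S$. Since $t_S\ge\max(|S|,n^{3/4})$,
\[
\df(\cC,k)\le C\{n+|\cC|^2+\Phi(\cC)+n^{-3/2}\Phi(\cC)^2\}.
\]
A unit vector $y$ in the range of $I-\Pi_S$ has $y^TG_{SS}y\le2t_S$, and so $y^T\Gamma_{SS}y\le6t_S$. The $j$th squared singular value of $(I-\Pi_S)\bar P_{S\cdot}=(I-\Pi_S)H_S\bar P_{S\cdot}$ is thus at most $\min(\gamma_{S,j},6t_S)$. For $M=\Pi_\cC\bar P\Pi_\cC$ it follows that
\[
\|M-\bar P\|_F^2\le2\|(I-\Pi_\cC)\bar P\|_F^2\le12\,\Phi(\cC).
\]
Also $\|A-\Pi_\cC A\Pi_\cC\|_F\le\|A-M\|_F$. Compare the selection criteria of $\hat\cC$ and $\cC$, expand the squares, and apply Lemma~\ref{lem:noise} to both cross terms. This gives
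\[
\|\Pi_{\hat\cC}A\Pi_{\hat\cC}-\bar P\|_F^2\le3\|M-\bar P\|_F^2+4C_2\,\df(\cC,k).
\]
Take the candidate $\cC$ that minimizes $|\cC|^2+\Phi(\cC)$. By \eqref{eq:trivial} with $h=n^{-1/2}$, it has $\Phi(\cC)\le Cn^{3/2}$, so $n^{-3/2}\Phi(\cC)^2\le C\Phi(\cC)$. Clipping does not increase the distance to $P$, and \eqref{eq:oracle} follows.

The next two lemmas supply the candidates.

\begin{lemma}\label{lem:ball}
Fix $h\in[n^{-1/2},\delta]$. W.h.p., some partition $\cC$ from Section~\ref{sec:ball} satisfies
\[
|\cC|^2+\Phi(\cC)\le Cn^2h^2+Cnh^{-1}\chi_f\big(C(\rho+h)\log n\big)\log n .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sandwich} to the single row $X_i-X_j$ with $x=5\log n$. W.h.p., for all $i\ne j$,
\[
\tfrac12d_f^2(u_i,u_j)-C\rho^2\le\|X_i-X_j\|^2/p-2\,\mathrm{Var}(e_{11})\le\tfrac32d_f^2(u_i,u_j)+C\rho^2 .
\]
Let $r=C'(\rho+h)\ge Lh$ with $C'$ large. Consider the graph that joins $i$ and $j$ when the middle expression is at most $2r^2$. It is one of the graphs of Section~\ref{sec:ball}. It contains every pair with $d_f\le r$ and no pair with $d_f>3r$.

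Each cell has radius at most $\log_2n$ in this graph. Each phase assigns at least half of the unassigned nodes, so there are at most $1+\log_2n$ phases. No edge joins two cells of the same phase. The nodes with labels in an interval $I\in\mathcal I_h$ form a clique, and hence meet at most $1+\log_2n$ cells.

Fix $x_I\in I$ and put $R=7r\log_2n$. If a cell $S$ has a label in $I$, then all its labels are within $d_f$-distance $R$ of $x_I$. Since $\mu(x_I,R)\ge h/2\ge n^{-1/2}/2$, Chernoff's inequality gives $t_S\le Cn\sqrt{\mu(x_I,R)}$ w.h.p.\ for all such $S$ and $I$. Moreover $\mu(x_I,R)\le\mu(u,2R)$ for $u\in I$. Therefore
\[
\sum_S\ell_St_S\le Cn\log n\sum_{I\in\mathcal I_h}\sqrt{\mu(x_I,R)}\le Cnh^{-1}\chi_f(2R)\log n .
\]
The last expression also bounds $|\cC|^2\le Ch^{-2}\log^2n$, because $\chi_f(2R)\ge n^{-1/4}/2$. Now apply \eqref{eq:rank}.
\end{proof}

\begin{lemma}\label{lem:refine}
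Let $f$ be $B$-bi-Lipschitz for an integer $B\ge2$, and use this $B$ in Section~\ref{sec:refine}. There is a constant $C_*=C_*(B)$ such that w.h.p., for $t=0$ and every $t\le T$ with $r_t\ge C_*\tau\sqrt{\log n}$,
\[
|u_i-u_j|\le\epsilon r_t\ \Longrightarrow\ i\sim_tj\ \Longrightarrow\ |u_i-u_j|\le r_t
\]
for all $i,j$ in the domain of $\sim_t$.
\end{lemma}

\begin{proof}
Write $X=F+E$, where $F$ has rows $f(u_i)$. Given $t\ge1$ and $i,j$ in the domain of $\sim_t$, put
\[
r=r_{t-1},\quad\nu=n_0r,\quad Z=\sqrt\nu\,pr^2,\quad\Delta=f(u_i)-f(u_j),\quad\bar S=\{c\in\cB_t:|u_c-u_i|\le3r\}.
\]
The threshold in \eqref{eq:test} equals $7B^2\epsilon Z$. The following hold w.h.p.\ for all $t,i,j$ and $a,b\in\cB_t$.
\begin{enumerate}
\item[(E1)] Each interval $I\subset[0,1]$ of length at least $\epsilon n^{-1/2}/2$ contains between $n_0|I|/2$ and $2n_0|I|$ labels of each batch. In particular, $|\bar S|\le12\nu$.
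\item[(E2)] The conclusion of Lemma~\ref{lem:sandwich} holds for $X_{\bar S\cdot}$ with $t^*=C\sigma^2(\sqrt{\nu p}+\nu)$. Also $\|E_{\bar S\cdot}\Delta\|\le\sqrt{t^*}\,\|\Delta\|$.
\item[(E3)] $\|Y_{ab}(e_i-e_j)\|\le C\sigma\sqrt{q\log n}\,\|Y_{ab}\|$.
\end{enumerate}
Here (E1) is Chernoff's inequality on a fine grid. For (E2), condition on $u$, take $x=12\nu$, and note that $E_{\bar S\cdot}\Delta$ has independent sub-Gaussian$(\sigma^2\|\Delta\|^2)$ coordinates. For (E3), induction shows that whether $i\sim_tj$ depends only on $X_i$, $X_j$ and the features in $\cB_1,\dots,\cB_t$. So $Y_{ab}$ depends only on these batches and is independent of $e_i,e_j$. Apply a sub-Gaussian tail bound along each of its at most $q$ right singular vectors.

We argue by induction on $t$; the case $t=0$ is clear. By the induction hypothesis we need only consider pairs with $i\sim_{t-1}j$. Take $a,b$ as in \eqref{eq:test}. Their set $S$ is contained in $\bar S$, so both statements in (E2) pass to $S$ by restriction. Comparing the rows of $F_{S\cdot}$ with $f(u_i)$, and then cutting $[u_i-3r,u_i+3r]$ into $q$ equal parts, we get
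\[
\|H_SF_{S\cdot}\|\le11Br\sqrt{\nu p},\qquad s_{q+1}\le21Br\sqrt{\nu p}/q,
\]
where $s_{q+1}$ is the $(q+1)$th singular value of $H_SF_{S\cdot}$. The matrix $\E EE^T$ is a multiple of the identity. Thus (E2) and the min-max principle show that each unit vector $y$ in the range of $H_S-R_{ab}$ satisfies $\frac12\|F_{S\cdot}^Ty\|^2-t^*\le\frac32s_{q+1}^2+t^*$. This and (E2) give
\[
\|(H_S-R_{ab})F_{S\cdot}\|\le37Br\sqrt{\nu p}/q+2\sqrt{t^*},\qquad
\|Y_{ab}\|\le C(r\sqrt{\nu p}+\sigma\sqrt\nu+\sigma\sqrt p).
\]
We have $\|\Delta\|\le Br\sqrt p$ and
\[
Y_{ab}(X_i-X_j)-H_SF_{S\cdot}\Delta=-(H_S-R_{ab})F_{S\cdot}\Delta+R_{ab}E_{S\cdot}\Delta+Y_{ab}(e_i-e_j).
\]
The right side has norm at most
\[
\tfrac12B^2\epsilon Z+CZ\big\{\sqrt\vartheta+(\tau/r+\vartheta)\sqrt{\log n}\big\},\qquad
\vartheta=\frac{\sigma^2}{pr^2}+\frac{\sigma^2}{r^2\sqrt{\nu p}} .
\]
Since $\vartheta\le(\tau/r)^2+(\tau/r)^{5/2}\sqrt{n/n_0}\le CC_*^{-2}(\log n)^{-3/4}$, a large $C_*$ yields
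\begin{equation}\label{eq:close}
\|Y_{ab}(X_i-X_j)-H_SF_{S\cdot}\Delta\|\le B^2\epsilon Z .
\end{equation}

If $|u_i-u_j|\le\epsilon r/2$, then $\|H_SF_{S\cdot}\Delta\|\le6B^2\epsilon Z$. By \eqref{eq:close}, all the tests \eqref{eq:test} pass.

If $|u_i-u_j|>r/2$, use (E1) to choose $a$ and $b$ with labels within $\epsilon r/2$ of $u_i$ and $u_j$, respectively. Then $S$ contains every node of $\cB_t$ with label within $\epsilon r/2$ of $u_i$ or $u_j$. This gives at least $\epsilon\nu/4$ disjoint pairs $(c,c')$ in $S$ with
\[
\langle f(u_c)-f(u_{c'}),\Delta\rangle\ge\|\Delta\|(\|\Delta\|-B\epsilon r\sqrt p)\ge\tfrac12\|\Delta\|^2\ge\frac{pr^2}{8B^2}.
\]
Each pair contributes at least half the square of this gap to $\|H_SF_{S\cdot}\Delta\|^2$. Hence
\[
\|H_SF_{S\cdot}\Delta\|\ge\frac{\sqrt\epsilon\,Z}{23B^2}>8B^2\epsilon Z,
\]
and by \eqref{eq:close} the test for $(a,b)$ fails.
\end{proof}

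We can now finish the proof. Part (a) follows from \eqref{eq:oracle}, \eqref{eq:trivial} and Lemma~\ref{lem:ball}, applied to a deterministic $h$ that attains the infimum within a factor of two.

For (b), round $B$ up to an integer at least $2$. Take the largest $t$ covered by Lemma~\ref{lem:refine} and put $r=r_t$, so that $n^{-1/2}\le r\le\min(1,C\bar\tau)$. In the corresponding partition, each label is within $r$ of the label of its center. Centers in the same half have labels more than $\epsilon r$ apart. Therefore $|\cC|\le C/r$, and each endpoint of a piece is within $r$ of at most $C$ centers. By Chernoff's inequality, w.h.p.\ all cells have $|S|\le Cnr$ and $t_S\le Cn\sqrt r$.

Cut the interval of radius $r$ around each center into $k$ equal parts, and also at the endpoints of the pieces. Then $\sum_S(\ell_S-1)\le C(k-1)/r+C/\delta$. By \eqref{eq:oracle} and \eqref{eq:rank},
\[
\MSE(\hat P)\le C\Big\{\frac1n+\frac{r^2}{k^2}+\frac{k-1}{n\sqrt r}+\frac{\sqrt r}{n\delta}\Big\}.
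\]
Take $k=\lceil(n^2r^5)^{1/6}\rceil$. If $r\le n^{-2/5}$, then $k=1$ and the middle two terms sum to $r^2\le r^{1/3}n^{-2/3}$. Otherwise each is at most $r^{1/3}n^{-2/3}\le r^2$. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:lower}}

We bound the Bayes risk of estimating $x=2P_{12}-1$; the same argument applies to each off-diagonal entry. In both parts the prior on graphons has the form
\begin{equation}\label{eq:prior}
w(u,v)=\tfrac12\{1+\theta\,\xi_{z(u)z(v)}\phi(u)\phi(v)\}.
\end{equation}
Here $z(u)$ is the interval, called a bin, that contains $u$, and the $\xi_{zz'}=\xi_{z'z}$ are independent uniform signs. A tent on an interval is the function that rises linearly from $0$ at the endpoints to $1$ at the midpoint.

For (a), take $f(u)=u\one$ and $K=\lceil\sqrt n\rceil$ equal bins. Let $\phi$ be a tent on each bin and $\theta=1/(5K)$. Reveal $u$ and all signs except $\xi_{z(u_1)z(u_2)}$. Given $u_1,u_2$, this sign affects at most $4n$ pairs on average. Each pair contributes at most $3\theta^2$ to the Kullback--Leibler divergence between the two possible laws of $A$. By Pinsker's and Jensen's inequalities, their total variation distance is at most $1/2$ on average. The quadratic Bayes risk of a uniform sign is at least one minus this distance. The risk for $x$ is thus at least $\theta^2(\int\phi^2)^2/2\ge c/n$.

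For (b), put $Q=(D+1)^{16}$ and $\tau'=\min(\tau,1)$. If $\tau'\le2Qn^{-1/2}$, then $\Psi_n(\tau)\le5Q^2/n$ and (a) suffices. Otherwise set
\[
J=QJ_0,\quad\eta=1/J,\quad m=2n\eta,\quad k=\lceil(n^2\eta^5)^{1/6}\rceil,\quad\theta=\frac\eta{3kQ^2}.
\]
Then $n^{-1/2}\le\tau'/(2Q)\le\eta\le\tau'/Q$. Since $k^2\le4(n\eta)^{2/3}$ and $k^3\ge n\eta^{5/2}$,
\begin{equation}\label{eq:param}
k^2\le m,\qquad\theta^2\sqrt J\,m/k\le1/Q .
\end{equation}

\paragraph{The graphon.}
There is a nonzero vector $\varepsilon\in\{-1,0,1\}^Q$ with $\sum_r\varepsilon_rr^j=0$ for $0\le j\le D$. This is the pigeonhole argument of \citet{bp}. The power sums of the $2^Q$ subsets of $[Q]$ take at most $Q^{(D+1)(D+2)}<2^Q$ joint values, so two subsets share them, and we subtract their indicators.

Divide $[0,1]$ into $J$ windows of length $\eta$. Divide the middle third of each window into $k$ equal bins, and each bin into $Q$ equal slots. On the $r$th slot of a bin, let $\phi$ be $\varepsilon_r$ times the tent. Put $\phi=0$ outside the middle thirds. Slots have length $Q\theta$, so \eqref{eq:prior} is $1$-Lipschitz in each argument. The slots of a bin are equally spaced translates, so
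\begin{equation}\label{eq:vanish}
\int_{\text{bin}}\phi(u)^\ell u^j\,du=0\qquad\text{for odd $\ell$ and $0\le j\le D$.}
\end{equation}
The average of $\phi^2$ over a bin is at least $1/(3Q)$.

\paragraph{The features.}
Let $F$ be continuous with $F(0)=0$, slope $0$ on the middle thirds and slope $3/2$ elsewhere. Put $y(u)=u-F(u)$. Then $|y|\le\eta$, and $y$ vanishes at the ends of each window. For $u$ in window $a$, set
\[
f_l(u)=F(u)+g_{al}\,y(u).
\]

\emph{Case I: $\tau=\sigma/\sqrt p$.} Take all $g_{al}=1$, so that $f(u)=u\one$.

\emph{Case II: $\tau>\sigma/\sqrt p$.} Now $\tau^5=\sigma^4/(np)<\tau^4p/n$, so $p>n\tau\ge m\ge2$. Take $g_{al}=0$ for $l\le p/2$. Let the other $g_{al}$ be independent uniform signs, independent of $\xi$. Each coordinate of $f$ is $2$-Lipschitz. To check the lower Lipschitz bound, let $\ell$ be the length of the part of $[u,v]$ outside the middle thirds. If $\ell\ge(v-u)/4$, the coordinates with $g_{al}=0$ change by at least $3(v-u)/8$, and there are at least $p/3$ of them. Otherwise $[u,v]$ meets only one middle third, and the remaining coordinates change by at least $(v-u-\ell)-2\ell\ge(v-u)/4$. In both situations $d_f(u,v)\ge(v-u)/6$.

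The prior is therefore supported on $\mathcal G_0$.

\paragraph{Conditioning.}
Call a node active if its label is in a middle third. Reveal the window $a_i$ of each node, which nodes are active, and the labels of the inactive nodes. This fixes the coefficients of $\tilde P$ and all values $F(u_i)$. With probability at least $1/20$, nodes $1$ and $2$ are active and in different windows, and each window contains at most $m$ nodes. We condition on any such outcome. The active labels are then independent and uniform on their middle thirds.

Put $Y_{ij}=2A_{ij}-1$ for pairs $i<j$, and $Y_{(i,l)}=(X_{il}-F(u_i))/\sigma$. Given $(u,\xi,g)$ these variables are independent, with means
\[
M_{ij}=\theta\,\xi_{z(u_i)z(u_j)}\phi(u_i)\phi(u_j),\qquad M_{(i,l)}=g_{a_il}\,y(u_i)/\sigma .
\]
We call the means edge variables and feature variables. Note that $x=M_{12}$. Let $\alpha$ range over multi-indices on these variables with $|\alpha|\le D$ and no repeated edge. Let $\kappa_\alpha$ be the joint cumulant of $x$ and the variables listed by $\alpha$. The next lemma is the bound of \citet{sw}, written for a mixture of binary and Gaussian observations.

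\begin{lemma}\label{lem:sw}
Every polynomial $\tilde x$ of degree at most $D$ in $Y$ satisfies
$\E(\tilde x-x)^2\ge\E x^2-\sum_\alpha2^{|\alpha|}\kappa_\alpha^2$.
\end{lemma}

\begin{proof}
Let $\mathrm{He}_j$ be the monic Hermite polynomials, and define
\[
b_\alpha=\prod_{ij\in\alpha}Y_{ij}\prod_{i,l}\mathrm{He}_{\alpha_{(i,l)}}(Y_{(i,l)}),\qquad
h_\alpha=\prod_{ij\in\alpha}\frac{Y_{ij}-M_{ij}}{1-M_{ij}^2}\prod_{i,l}\frac{\mathrm{He}_{\alpha_{(i,l)}}(Y_{(i,l)}-M_{(i,l)})}{\alpha_{(i,l)}!}.
\]
The $b_\alpha$ span the polynomials of degree at most $D$. The $h_\alpha$ are orthogonal, with $\E h_\alpha^2\le2^{|\alpha|}$. Also $\E(h_\alpha b_\beta\mid M)=\binom\beta\alpha M^{\beta-\alpha}$ if $\alpha\le\beta$, and it is zero otherwise. For $Z=\sum_\alpha\kappa_\alpha h_\alpha$, the moment-cumulant recursion gives
\[
\E Zb_\beta=\sum_{\alpha\le\beta}\binom\beta\alpha\kappa_\alpha\E M^{\beta-\alpha}=\E xM^\beta=\E xb_\beta .
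\]
Hence $\E(\tilde x-x)^2=\E x^2-2\E\tilde xZ+\E\tilde x^2\ge\E x^2-\E Z^2$.
\end{proof}

Suppose that the list formed by $x$ and $\alpha$ has $e$ edge variables and $d$ feature variables, and involves $v$ distinct nodes. Put $s=e+d=|\alpha|+1$.

\begin{lemma}\label{lem:cumulant}
If $\kappa_\alpha\ne0$, then $e$ is even and the list involves at most $e/2+1$ windows. Moreover, there is an integer $\lambda$, equal to $0$ in Case I and in $[d/2,d]$ in Case II, such that the list involves at most $d-\lambda$ feature coordinates, $v\le e+\lambda$, and
\[
|\kappa_\alpha|\le2^ss^{3s}\,\theta^e(\eta/\sigma)^d\,k^{e/2+1+\lambda-v}.
\]
\end{lemma}

\begin{proof}
We use three standard facts. A joint cumulant vanishes if its arguments split into two independent families. A cumulant of order $j$ is a combination of products of moments, indexed by set partitions, whose coefficients have absolute sum at most $j^j$. Finally, the law of total cumulance states that
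\[
\kappa_\alpha=\sum_\pi\kappa(K_\beta:\beta\in\pi),
\]
where $\pi$ runs over the at most $s^s$ partitions of the list into blocks $\beta$, and $K_\beta$ is the joint cumulant of the variables in $\beta$ conditional on $u$.

Given $u$, only the independent signs are random. So $K_\beta=0$ unless $\beta$ is of one of two types.
\begin{itemize}
\item An \emph{edge block} has an even number of edge variables. Then $K_\beta$ is a constant times $\prod_{ij\in\beta}\theta\phi(u_i)\phi(u_j)$ times the indicator that all its edges join the same unordered pair of bins.
\item A \emph{feature block} has feature variables with a common window and coordinate. Its size is one in Case I and even in Case II. Then $K_\beta$ is a constant times $\prod_{(i,l)\in\beta}y(u_i)/\sigma$.
\end{itemize}
The constants are at most $|\beta|^{|\beta|}$ in absolute value, so their product is at most $s^s$. Put $\lambda=\sum(|\beta|-1)$, summed over the feature blocks. There are $d-\lambda$ such blocks. This gives the range of $\lambda$ and the bound on the number of coordinates. There are at most $e/2$ edge blocks, and $e$ is even.

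The labels are independent. Hence the term of $\pi$ vanishes unless the node sets of its blocks form a connected hypergraph. An edge block with $K_\beta\not\equiv0$ meets at most two windows, and a feature block meets one. By connectivity, at most $e/2+1$ windows occur.

Expand $\kappa(K_\beta:\beta\in\pi)$ into products of moments, and consider a nonzero product. It divides the blocks into groups. It equals the expectation of $\prod_\beta K_\beta$ when each group is evaluated on its own independent copy of $u$. Call a pair (node, group) a \emph{vertex} if the node lies on an edge of that group. Let $\tilde v$ be the number of vertices. All vertices are active, since $\phi=0$ elsewhere. Condition on their bins and use \eqref{eq:vanish}, noting that $y$ is affine on each bin and $d\le D$. Each vertex must lie on an even number of edges of its group, so $\tilde v\le e$.

If all the indicators equal one, the edges can be oriented so that, within each edge block, the tails share a bin and the heads share a bin. Fix one of the $2^e$ orientations. In each block, merge the tails and merge the heads. This leaves a multigraph with $c$ points, one edge for each edge block, and some number $\gamma\ge1$ of components. Thus $c\le e/2+\gamma$. The bins of the vertices are independent, each uniform on $k$ values. The probability that they respect the merging is at most
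\begin{equation}\label{eq:prob}
k^{c-\tilde v}\le k^{e/2+\gamma-\tilde v}.
\end{equation}

Let $v_0$ be the number of nodes that lie on edges. Start from the $\gamma$ components and the other $v-v_0$ nodes. Identifying vertices that come from the same node lowers the number of components by at most $\tilde v-v_0$. Joining the nodes within the feature blocks lowers it by at most $\lambda$. By connectivity one component remains, so
\[
\tilde v-\gamma\ge v-1-\lambda .
\]
This gives $v\le e+\lambda$, and bounds \eqref{eq:prob} by $k^{e/2+1+\lambda-v}$. The product of moments is therefore at most $s^s\theta^e(\eta/\sigma)^d\,2^ek^{e/2+1+\lambda-v}$ in absolute value. Sum over the two expansions, and take the largest $\lambda$ among the nonzero terms.
\end{proof}

It remains to sum over $\alpha$. Fix $(e,d,v,\lambda)$. To specify an $\alpha$ with $\kappa_\alpha\ne0$, list $e/2-1$ windows in addition to $a_1,a_2$. Then list $v-2$ further nodes from these at most $s$ windows, and $d-\lambda$ coordinates. Repetitions are allowed. Since $v\le s$, each variable of $\alpha$ now has at most $2s^2$ choices. The number of such $\alpha$ is thus at most
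\[
2^ss^{3s}J^{e/2-1}m^{v-2}p^{d-\lambda}.
\]
By Lemma~\ref{lem:cumulant}, their contribution to $\sum_\alpha2^{|\alpha|}\kappa_\alpha^2$ is at most
\[
16^ss^{9s}\Big[\theta^{2e}J^{e/2-1}k^{e-2}(m/k^2)^{v-2-\lambda}\Big]\Big[(\eta/\sigma)^{2d}m^\lambda p^{d-\lambda}\Big].
\]
By \eqref{eq:param} and $v-\lambda\le e$, the first bracket is at most $\theta^4(\theta^2\sqrt J\,m/k)^{e-2}\le\theta^4Q^{2-e}$. The second bracket is at most $Q^{-d}$. Indeed, in Case I it equals $(\eta/\tau)^{2d}$. In Case II we have $m\le p$ and $\lambda\ge d/2$, so it is at most
\[
(\eta^2\sqrt{mp}/\sigma^2)^d=\big\{\sqrt2\,(\eta/\tau)^{5/2}\big\}^d .
\]
For each $s\ge2$ there are at most $s^3$ choices of $(e,d,v,\lambda)$. Consequently
\[
\sum_\alpha2^{|\alpha|}\kappa_\alpha^2\le\theta^4\sum_{s=2}^{D+1}s^{15s}Q^{2-s}\le2(D+1)^{30}\theta^4\le\frac{Q^2\theta^4}2\le\frac{\theta^2}{18Q^2}.
\]
Since $\E x^2\ge\theta^2/(9Q^2)$, Lemma~\ref{lem:sw} bounds the conditional risk from below by
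\[
\frac{\theta^2}{18Q^2}\ge cQ^{-6}\min\{\eta^2,\ \eta^{1/3}n^{-2/3}\}\ge c'Q^{-8}\,\Psi_n(\tau).
\]
The conditioning event has probability at least $1/20$, and $Q^8=(D+1)^{128}$. This proves (b). \qed

\end{document}
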